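# Continuation method for path-stable optimization: Optimal query complexity and a lower bound for the shallow water equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many function evaluations are needed to solve a non-convex problem that is joined to a convex one by a homotopy without bifurcations. We consider a fixed number $n$ of bounded controls and a reduced objective with $p\ge2$ bounded Lipschitz derivatives. We assume that the inverse Hessian of every barrier problem has norm at most $\kappa$ at each of its critical points. Continuation with step halving then locates the optimum of a barrier problem with $\kappa^{1/2+1/(p-1)}$ evaluations, up to logarithmic factors. If $n\ge 3p+9$ and the derivative bound is a sufficiently large constant, every algorithm, randomized or not, needs $\Omega(\kappa^{1/2+1/(p-1)})$ evaluations to locate the optimal control to a fixed small accuracy. For $p=2$ and a fixed small barrier parameter, the complexity is $\Theta(\kappa^{3/2})$, and Newton correctors attain it. The lower bound holds for the shallow water homotopy of Baayen, Piovesan and VanderWees on a single trapezoidal reach, with specially constructed convex objectives.

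## 1. Introduction

Model predictive control of rivers and canals leads to non-convex optimization problems that must be solved within a deadline. Baayen, Piovesan and VanderWees [4] solve them by deforming a linear model into the shallow water equations and tracking the solution. Their analysis uses two properties. The homotopy must start at a convex problem (*zero-convexity*), and it must meet no singular points (*path-stability*). They conclude that such problems can be solved globally, and efficiently, by local search. Mixed-integer and invexity variants are developed in [5, 6].

In this paper, we ask how efficient any method can be under these hypotheses. As in [5, Definition 1], we look for singularities at the solutions of the optimality system. We measure the distance from singularity by a bound $\kappa$ on the inverse reduced Hessian at these solutions. The solution then moves with speed $O(\kappa)$, and Newton's method converges within a radius of order $1/\kappa$. Uniform steps therefore cost $O(\kappa^2)$ evaluations.

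We show that, in fixed dimension $n\ge3p+9$ and with $p\ge2$ Lipschitz derivatives bounded by a large constant, the optimal number of evaluations is
$$\kappa^{\frac12+\frac1{p-1}}.$$
For a fixed small barrier parameter and accuracy, this holds up to a constant factor when $p=2$, and up to logarithmic factors otherwise. Continuation attains the bound, and no algorithm gains by leaving the path. The exponent exceeds $1/2$ for every $p$, whereas a convex problem in fixed dimension takes logarithmically many evaluations [16].

Earlier analyses bound the cost of particular path-following methods from above. Examples are the condition-length estimates for polynomial systems [8, 17] and the estimates for convex solution paths in [15]. Lower bounds against all algorithms are known for finding approximate stationary points [9, 10, 13, 19], but those problems come with no homotopy and no bound on its conditioning. To our knowledge, matching bounds for path-stable problems have not appeared before. The main difficulty is to make a problem hard while keeping its critical point unique and well conditioned for *every* value of both the homotopy and the barrier parameter.

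Our construction borrows several ideas. A long solution path comes from a snowflake curve of Assouad type [3], along which a smooth function grows with a very small gradient, as in Whitney's example [20]. This path serves as the clock of a hidden random walk. Hidden walks, their adversary analysis and the use of a clock are due to Aldous [2], Aaronson [1] and Zhang [22], and hidden valleys go back to Vavasis [19]. An auxiliary variable removes unwanted critical points, in the spirit of [14].

Section 2 defines the problem class, and Section 3 proves the upper bounds. Section 4 constructs the hard functions. In Section 5, we realize them in the discretization of [4] and prove the lower bound, Theorem 5.2.

## 2. Background

### 2.1. Barrier problems in reduced form

We minimize $f(x)$ subject to $c(x,\theta)=0$, where $\theta\in[0,1]$. The vector $x$ consists of unbounded states and $n$ bounded controls $u$, scaled to lie in the closure of $\Omega=(-1,1)^n$. We assume that the constraints determine $x=x(u,\theta)$ and that their Jacobian in the states is invertible. The *reduced objective* is $J(u,\theta)=f(x(u,\theta))$. For $\mu>0$, the barrier problem is to minimize
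$$F_\mu(u,\theta)=J(u,\theta)+\mu B(u),\qquad B(u)=\sum_i b(u_i),\qquad b(s)=-\ln(1-s^2).$$
Solutions of the optimality system correspond to critical points of $F_\mu(\cdot,\theta)$. A solution is nonsingular exactly when $\nabla_u^2F_\mu$ is invertible there.

### 2.2. Path-stability

A function is of class $C^{p,1}$ if it has Lipschitz derivatives of order $p$. Its $C^{p,1}$ norm is the largest supremum norm of its partial derivatives of orders $0,\dots,p+1$, those of the last order being taken almost everywhere.

**Definition 2.1.** For $p\ge2$ and $L,\kappa\ge1$, the class $\mathcal C(n,p,L,\kappa)$ consists of the functions $J$ on $\overline\Omega\times[0,1]$ with the following properties.

- **SMO** The $C^{p,1}$ norm of $J$ is at most $L$.
- **ZCV** The function $J(\cdot,0)$ is convex.
- **STB** For all $\mu>0$ and $\theta\in[0,1]$, every critical point of $F_\mu(\cdot,\theta)$ satisfies $\|(\nabla_u^2F_\mu)^{-1}\|\le\kappa$.

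*Remark 1.* In [4], nonsingularity is imposed at all feasible points, and the reduced Hessian is deduced to be positive definite for all multipliers. For the adjoint multiplier, that matrix is $\nabla_u^2F_\mu$. This stronger reading therefore makes the reduced problem convex. Condition STB excludes bifurcations and still admits non-convex reduced problems.

### 2.3. Queries

We count evaluations, or *queries*, and do not charge for other computation. The parameters of the class are known to the algorithm. In the upper bounds, a query returns the derivatives of $J(\cdot,\theta)$ up to order $p$ at one point.

The lower bound allows a stronger oracle. The constraints are known, and a query at any point $x$, feasible or not, returns the germ of $f$ at $x$. This includes all derivatives that exist there.

The letters $c,C$ denote positive constants that may change from line to line. In Section 3 they depend only on $n,p,L$, and in Section 4 only on $n,p$.

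## 3. Complexity of the continuation method

Throughout this section, $J\in\mathcal C(n,p,L,\kappa)$ and $0<\mu\le1$.

### 3.1. The solution path

**Lemma 3.1.** *For each $\theta$, the function $F_\mu(\cdot,\theta)$ has exactly one critical point $u_\mu(\theta)$. It is the global minimizer, its distance from $\partial\Omega$ is at least $d_\mu=c\mu$, and $\nabla_u^2F_\mu\succeq\kappa^{-1}I$ there. Moreover,*
$$\int_0^1|u_\mu'(\theta)|^2\,d\theta\le3L\kappa. \tag{3.1}$$

*Proof.* A critical point satisfies $\mu|b'(u_i)|\le L$, which gives the distance bound. The set of critical pairs $(u,\theta)$ is therefore compact. By STB and the implicit function theorem, it is a finite covering of $[0,1]$. It has one sheet, because $F_\mu(\cdot,0)$ is strictly convex. The barrier ensures that a minimizer exists, so it is $u_\mu(\theta)$. The Hessian is positive definite at $\theta=0$ and stays invertible along the path. Hence it is at least $\kappa^{-1}I$.

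Differentiating $\nabla_uF_\mu=0$ gives $\nabla_u^2F_\mu\,u_\mu'=-\nabla_uJ_\theta$. Thus
$$\frac{d}{d\theta}J_\theta(u_\mu(\theta),\theta)=J_{\theta\theta}-u_\mu'^{\,T}\,\nabla_u^2F_\mu\,u_\mu'\le L-\kappa^{-1}|u_\mu'|^2 .$$
Integration gives (3.1). ∎

In particular, the path has length $O(\sqrt\kappa)$. A bound of the same form is known for gradient flows under the Polyak–Łojasiewicz condition [12], and a related telescoping argument for convex paths appears in [15].

### 3.2. Step halving

**Definition 3.2.** A *corrector of radius $h$* takes $\theta$ and $\hat u\in\Omega$. It either fails or returns a point within $h/2$ of $u_\mu(\theta)$. It may not fail if $|\hat u-u_\mu(\theta)|\le h$.

To cross an interval $[\theta',\theta'']$ from a point within $h/2$ of $u_\mu(\theta')$, we call the corrector at $\theta''$. If it fails, we cross the two halves of the interval recursively.

**Lemma 3.3.** *Crossing $[0,1]$ takes at most $1+C\sqrt\kappa/h$ calls.*

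*Proof.* If a call fails on an interval of length $\Delta$, the path has length at least $h/2$ there. By the Cauchy–Schwarz inequality, the interval contributes at least $h^2/(4\Delta)$ to (3.1). Hence at most $\min\{1/\Delta,\,12L\kappa\Delta/h^2\}$ dyadic intervals of length $\Delta$ fail. These bounds sum to at most $C\sqrt\kappa/h$, and each failure causes two more calls. ∎

### 3.3. Correctors

Fix $\theta$, and write $F=F_\mu(\cdot,\theta)$ and $u^*=u_\mu(\theta)$. At distance at least $d_\mu/4$ from $\partial\Omega$, the Hessian of $F$ is Lipschitz with constant $M=C\mu^{-2}$. We take $C$ large enough that $r_0:=1/(4\kappa M)\le d_\mu/4$.

For $r\le r_0$, a point $u$ *passes the test at radius $r$* if
$$\operatorname{dist}(u,\partial\Omega)\ge d_\mu/2,\qquad \nabla^2F(u)\succeq(2\kappa)^{-1}I,\qquad|\nabla^2F(u)^{-1}\nabla F(u)|\le r/2 .$$
The next lemma is the usual Newton–Kantorovich argument.

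**Lemma 3.4.** *If $u$ passes, then $|u-u^*|\le r$. If $|u-u^*|\le r/3$, then $u$ passes. If $|u-u^*|\le r_0$, the Newton iterate $u^+$ satisfies $|u^+-u^*|\le\kappa M|u-u^*|^2\le|u-u^*|/4$.*

*Proof.* If $u$ passes, the map $w\mapsto w-\nabla^2F(u)^{-1}\nabla F(w)$ has Lipschitz constant at most $2\kappa Mr\le1/2$ on the closed ball of radius $r$ about $u$, and maps that ball into itself. Its fixed point is critical, so it equals $u^*$.

If $|u-u^*|\le r_0$, then the first two conditions of the test hold, and Taylor's theorem gives the estimate for $u^+$. The Newton step then has length at most $\frac54|u-u^*|$, which proves the second claim. ∎

To exploit higher derivatives, we use a covering argument of the kind developed by Yomdin [21].

**Lemma 3.5.** *There is a constant $K=K(n,p)$ with the following property. Let $P$ be a polynomial of degree at most $p$, let $\widetilde F=P+\mu B$, and let $\eta,\sigma>0$. Then*
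$$S=\{u\in\Omega:\ |\nabla\widetilde F(u)|\le\eta,\ \nabla^2\widetilde F(u)\succeq\sigma I\}$$
*has at most $K$ connected components, each of diameter at most $K\eta/\sigma$.*

*Proof.* Since $\nabla B$ is rational, $S$ is semialgebraic of bounded format. That is, the number and degrees of the defining polynomials are bounded in terms of $n,p$. We use two standard facts [7, 21]. First, such a set has boundedly many components, and two points of a component are joined within it by a semialgebraic path of bounded format. Second, a continuous semialgebraic function of bounded format on an interval consists of boundedly many monotone $C^1$ pieces.

Along such a path $u(s)$, each coordinate of $\nabla\widetilde F$ therefore has total variation $O(\eta)$. Since $|\frac{d}{ds}\nabla\widetilde F(u(s))|\ge\sigma|u'(s)|$, the path has length $O(\eta/\sigma)$. ∎

**Theorem 3.6.** *Let $J\in\mathcal C(n,p,L,\kappa)$, $0<\mu\le1$ and $0<\epsilon\le1/4$. Continuation with step halving finds a point within $\epsilon$ of $u_\mu(1)$ using at most*

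1. *$C\big(\mu^{-2}\kappa^{3/2}+\log\log(1/\epsilon)\big)$ queries, with a Newton corrector;*
2. *$C\kappa^{\frac12+\frac1{p-1}}\log^C\!\big(\kappa/(\mu\epsilon)\big)$ queries, with a corrector of order $p$.*

*Here $C$ depends only on $n,p,L$.*

*Proof.* The function $F_\mu(\cdot,0)$ is $2\mu$-strongly convex. It is also $C$-Lipschitz on the box at distance $d_\mu$ from $\partial\Omega$. For either radius $h$ below, the ellipsoid method [16] thus finds a starting point with $O(\log(2\kappa/\mu))$ queries.

For (1), take $h=r_0$. Perform two Newton steps and apply the test at radius $h/2$. Report failure if a step is undefined, a step leaves $\Omega$, or the test is not passed. By Lemma 3.4, this is a corrector that uses three queries. Apply Lemma 3.3, and finish with Newton's method at $\theta=1$.

For (2), take $h=(2C_1\kappa)^{-1/(p-1)}$ with $C_1$ large. Suppose $|\hat u-u^*|\le r\le h$, and let $P$ be the Taylor polynomial of degree $p$ of $J(\cdot,\theta)$ at $\hat u$. At $u^*$, its gradient error is at most $Cr^p$, and its Hessian error is at most $Cr^{p-1}\le1/(2\kappa)$. So $u^*$ belongs to the set $S$ of Lemma 3.5 with $\eta=Cr^p$ and $\sigma=1/(2\kappa)$. Choose one point in each component of $S$. One of these points is within
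$$r^+=C_1\kappa r^p=\tfrac h2(r/h)^p$$
of $u^*$.

Start from $r=h$ and repeat this operation at every chosen point. After $i$ rounds, there are at most $K^i$ candidates, and one of them is within $h\,2^{-2^{i-1}}$ of $u^*$. Let $\bar r=\min\{\epsilon,h/2,r_0\}$, and stop when this radius is at most $\bar r/3$. Return a candidate that passes the test at radius $\bar r$, or fail if there is none. By Lemma 3.4, this is a corrector whose output has error at most $\epsilon$. It uses at most $C\log^C(\kappa/(\mu\epsilon))$ queries, and Lemma 3.3 completes the proof. ∎

## 4. A family of hard functions

We now construct a path of length about $\sqrt\kappa$ that must be uncovered in steps of length about $\kappa^{-1/(p-1)}$. Put $k=p+1$. For a large integer $m$, let
$$\rho=4^{-m},\qquad\sigma=\rho^{2p},\qquad h=\sigma^{1/(p-1)},\qquad N=\lfloor\sigma^{-1/2}/h\rfloor,\qquad\delta=N^{-k}.$$
The number $\sigma$ will be of order $1/\kappa$. As $m\to\infty$,
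$$h=o(\rho^2),\qquad h^p=\sigma h=o(\rho^{2k}),\qquad \max\{\rho^{-k},2/h\}\le N\le h^{-k/2}. \tag{4.1}$$
We use the $C^k$ function $\omega(s)=1-(1-s)_+^{k+1}$. It satisfies $\omega(0)=0$, $\omega'>0$ on $[0,1)$, and $\omega=1$ on $[1,\infty)$.

### 4.1. A long curve

Let $\mathbf e_0,\dots,\mathbf e_k$ be the standard basis of $\mathbb C^{k+1}=\mathbb R^{2k+2}$. Define the closed curve
$$\gamma(\tau)=\sum_{j=0}^m4^{-j}\big(e^{\mathrm i4^{kj}\tau}-1\big)\,\mathbf e_{j\bmod(k+1)},\qquad\tau\in\mathbb R/2\pi\mathbb Z .$$
Then $\gamma(0)=0$, $|\gamma|\le8/3$, and $|\gamma^{(l)}|\le2\rho^{1-kl}$ for $l\ge1$.

**Lemma 4.1.** *If $\tau,\tau'$ are at distance $\Delta$ on the circle, then*
$$|\gamma(\tau)-\gamma(\tau')|\ge c\min\{\rho^{-p}\Delta,\ \Delta^{1/k}\}.$$

*Proof.* Let $j\le m$ be the largest index with $4^{kj}\Delta\le\pi$. The $j$th term changes by at least $E=\frac2\pi4^{pj}\Delta$. Earlier terms in the same coordinate change by at most $\Delta\sum_{l\ge1}4^{p(j-l(k+1))}\le E/10$ in total.

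Later terms exist only if $j<m$, in which case $E>2\cdot4^{-j-k}$. Those in the same coordinate change by at most $2\sum_{l\ge1}4^{-j-l(k+1)}\le E/3$.

The distance is therefore at least $E/2$. For $j=m$, this equals $\rho^{-p}\Delta/\pi$. For $j<m$, it exceeds $4^{-j-k}\ge4^{-k}(\Delta/\pi)^{1/k}$. ∎

Let $d(y)$ be the distance from $y$ to the curve, and let $\phi(y)$ be the parameter of a nearest point.

**Lemma 4.2.** *There is $c_0\in(0,1)$ such that $\phi$ and $d^2$ are well defined and smooth on $\{d<2c_0\rho\}$, with*
$$|\nabla^l\phi|\le C\rho^{k-l},\qquad|\nabla^ld^2|\le C\rho^{2-l}\qquad(1\le l\le k). \tag{4.2}$$
*There, $\nabla\phi$ is a positive multiple of $\gamma'(\phi)$. Moreover, $e^{\mathrm i\phi}$ extends from $\mathcal N=\{d\le c_0\rho\}$ to a function $\Phi:\mathbb R^{2k+2}\to\mathbb C$ that has $C^{p,1}$ norm at most $C$ and vanishes for $|y|\ge4$.*

*Proof.* The rescaled curve $\tilde\gamma(s)=\gamma(\rho^ks)/\rho$ has all derivatives bounded by $2$. By Lemma 4.1, parameters at distance $\Delta$ give points at distance at least $c\min\{\Delta,1\}$, and the speed is at least $c$.

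If $y$ is within $2c_0$ of $\tilde\gamma$, all its nearest points thus lie in a parameter interval of length $O(c_0)$. For small $c_0$, the function $|y-\tilde\gamma(s)|^2$ is uniformly convex on that interval. So the nearest point is unique. The implicit function theorem for $(y-\tilde\gamma)\cdot\tilde\gamma'=0$ shows that its parameter has gradient
$$\tilde\gamma'\big/\big(|\tilde\gamma'|^2-(y-\tilde\gamma)\cdot\tilde\gamma''\big),$$
with denominator at least $c$. Further differentiation gives uniform bounds, and undoing the scaling gives (4.2).

We now use Whitney's extension theorem [18, Chapter VI, Theorem 4]. Suppose that a jet of order $p$ on a closed set is bounded by $C$, and that the Taylor remainder of its derivatives of order $l$ between any $y,y'$ is at most $C|y-y'|^{p+1-l}$ for $0\le l\le p$. Then the jet has an extension of $C^{p,1}$ norm $O(C)$, independently of the set.

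We check the remainders for $e^{\mathrm i\phi}$ on $\mathcal N$. Put $r=|y-y'|$. If $r<c_0\rho$, the segment from $y$ to $y'$ lies in $\{d<2c_0\rho\}$, and Taylor's theorem applies. If $r\ge c_0\rho$, the two nearest points are at most $3r$ apart. By Lemma 4.1, $\phi(y)$ and $\phi(y')$ are then within $Cr^k$. By (4.2), derivatives of order $l\ge1$ are $O(r^{k-l})$. Each remainder therefore has the required size. Multiplying the extension by a fixed cutoff completes the proof. ∎

Define
$$\eta(y)=1-\omega\big(d(y)^2/(c_0\rho)^2\big),\qquad V(\tau,y)=|\Phi(y)-e^{\mathrm i\tau}|^2+\rho^k(1-\eta(y)).$$
The function $\eta$ is supported in $\mathcal N$, equals $1$ exactly on the curve, and satisfies $|\nabla^l\eta|\le C\rho^{-l}$ for $l\le k$. Hence $V$ has $C^{p,1}$ norm at most $C$. It is nonnegative and vanishes exactly when $y=\gamma(\tau)$.

### 4.2. A hidden path

Let $R=\lceil1/h\rceil$. Let $Z_j\in\mathbb Z^k$ be a random walk from $0$ whose coordinates take independent steps $\pm1$. Let $\bar Z_j$ be obtained by replacing each coordinate with its distance from $2R\mathbb Z$. With an independent uniform sign $\xi$, put
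$$w_j=\big(\bar Z_{\min\{j,N\}},\ \xi\min\{(j-N)_+,R\}\big)\in\mathbb Z^{k+1}\quad(j\ge0),\qquad w_j=0\quad(j<0).$$
A *membership query* $(j,z)$ asks whether $w_j=z$. The next lemma adapts the argument of [1, 22].

**Lemma 4.3.** *An algorithm that determines $\xi$ with probability at least $2/3$ needs at least $cN$ membership queries in the worst case.*

*Proof.* By averaging, we may assume that the algorithm is deterministic. Suppose that it makes at most $Q$ queries. For $0\le i<N$, form $w^i$ by keeping the first $i$ steps of $Z$, resampling the others, and reversing $\xi$. The pair $(w,w^i)$ is exchangeable.

With probability at least $1/3$, the algorithm is correct on both inputs, so the two runs diverge. They do so at a common query $(j,z)$ with $j>i$, which is answered positively in exactly one run. By exchangeability, with probability at least $1/6$ the run on $w$ contains a query with $j>i$ and $w^i_j=z$.

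Now condition on $w$, which fixes its queries. The binomial distribution is unimodal, so $l$ steps of a simple walk land in a given class modulo $2R$ with probability at most $C(l^{-1/2}+R^{-1})$. For each query $(j,z)$, it follows that
$$\sum_{0\le i<\min\{j,N\}}\Pr(w_j^i=z\mid w)\le C\sum_{l=1}^N(l^{-1/2}+R^{-1})^k\le C,$$
because $k\ge3$ and $N\le R^k$. Summing over the queries gives $N/6\le CQ$. ∎

Interpolate the points $hw_j$ by
$$X(\ell)=h\big(w_j+\chi(\ell-j)(w_{j+1}-w_j)\big),\qquad j\le\ell\le j+1,$$
where $\chi$ is a fixed smooth monotone step from $0$ to $1$ that is constant near both ends. Then $X(0)=0$, $|X|_\infty\le2$, and $|X^{(l)}|\le Ch$ for $1\le l\le k$. The last coordinate of $X(2N)$ is $\xi hR$.

Let $\nu:\mathbb R\to[0,1]$ be smooth, with $\nu=1$ on $(-\infty,\frac14]$ and $\nu=0$ on $[\frac12,\infty)$. For $s\in\mathbb R$ and $\zeta\in\mathbb R^{k+1}$, put $r=\zeta-X(\nu(s)\ell)$ and
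$$G(\ell;s,\zeta)=h^k\omega\Big(\frac{s^2+|\zeta-X(\ell)|^2}{h^2}\Big)+\delta\Big[s^2+(s^2-4s+5)\,\omega\Big(\frac{|r|^2}{h^2}\Big)+\big(s-\tfrac12\big)_+^{k+1}|\zeta|^2\Big].$$
All terms are nonnegative. The first is a well of width $h$, with curvature of order $h^{k-2}=\sigma$. The second is a shallow valley that leads to the well from the start of the walk.

**Lemma 4.4.** *For every $\ell$, the following hold.*

1. *The gradient $\nabla_\zeta G$ is a nonnegative multiple of $r$.*
2. *If $r=0$ or $|s|\ge4$, then $\partial_sG$ has the sign of $s$.*
3. *The only critical point of $G(\ell;\cdot,\cdot)$ is $(0,X(\ell))$, and $G=0$ there.*

*Proof.* The well contributes to the gradient only if $|s|<h$, and then $r=\zeta-X(\ell)$. The last term contributes only if $s>1/2$, and then $r=\zeta$. This proves (1). The multiple is positive if $|r|<h$ or $s>1/2$.

If $r=0$, only the well and $\delta s^2$ contribute to $\partial_sG$. If $|s|\ge4$, the well is constant and $\nu'=0$. In both cases, (2) follows by differentiation.

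At a critical point with $r\ne0$, we would have $|r|\ge h$ and $s\le1/2$. But then $\partial_sG=4\delta(s-1)\ne0$. So $r=0$, and (2) gives $s=0$. ∎

### 4.3. Removal of spurious critical points

Fix smooth cutoffs $\chi_1,\chi_2,\chi_3:\mathbb R\to[0,1]$ that equal $1$ near $1/2$. We require $\chi_1$ to be supported in $(1/4,3/4)$, and $\chi_{i+1}$ to be supported in $\{\chi_i=1\}$. Let $D\ge4$ be a constant, which is chosen in Subsection 4.4 independently of $m$. Put
$$\tau(t)=\pi\chi_3(t),\qquad e(t)=\delta+C_0(1-\chi_2(t)),\qquad\ell(y)=N(1-\cos\phi(y)),$$
$$\alpha(a)=(1+a)_+^{k+1},\qquad\psi(a)=h^k\big(1-e^{-a^2/h^2}\big).$$
For $z=(y,a,s,\zeta)\in\mathbb R^{3p+8}$, define
$$\Psi(t,z)=\alpha(a)V(\tau(t),y)+\psi(a)+e(t)\,|y-\gamma(\tau(t))|^2+\eta(y)\,G(\ell(y);s,\zeta),$$
where the last term is zero for $y\notin\mathcal N$. All four terms are nonnegative, and they vanish at
$$z^*(t)=\big(\gamma(\tau),\,0,\,0,\,X(N(1-\cos\tau))\big),\qquad\tau=\tau(t).$$
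The variable $a$ acts as a switch. At an unwanted critical point of $V$, it decreases until $V$ is almost turned off, and the weak quadratic term then moves $y$ on.

**Proposition 4.5.** *For a sufficiently large constant $C_0$ and all large $m$, the following hold on $|t|\le2$, $|z|_\infty\le2D$.*

1. *The $C^{p,1}$ norm of $\Psi$ is at most $C$.*
2. *If $\nabla_z\Psi=0$, then $z=z^*(t)$.*
3. *If $|z_i|\ge4$, then $z_i\partial_{z_i}\Psi\ge0$.*
4. *If $\chi_2(t)=0$, and $z_i\partial_{z_i}\Psi<0$ for every nonzero coordinate $z_i$, then $z=0$.*
5. *At $(t,z^*(t))$, every vector $v=(\dot t,\dot z)$ satisfies $\dot t^2+v^T\nabla^2\Psi\,v\ge c\sigma|v|^2$.*

*Proof.* (1) The first two terms are bounded by construction. The third equals $\delta|y-\gamma(\tau)|^2+C_0(1-\chi_2)|y|^2$, and $|\gamma^{(l)}|\le2N^l$ by (4.1).

By (4.2), $|\nabla^l\ell|\le CN\rho^{k-l}\le Ch^{-l}$ for $1\le l\le k$. Wherever $\omega$ is not constant, its argument is bounded. Each differentiation therefore costs a factor $C/h$ in the product of $\eta$ and the well, and a factor $CN$ in the product of $\eta$ and the valley. The prefactors $h^k$ and $\delta=N^{-k}$ absorb $k$ differentiations.

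(2) By Lemma 4.4, the equations in $(s,\zeta)$ force $\eta G=0$. Since $\eta G$ is nonnegative, its full gradient vanishes at this point. The remaining equations are
$$\alpha(a)\nabla_yV+2e\,(y-\gamma(\tau))=0,\qquad\alpha'(a)V+\psi'(a)=0. \tag{4.3}$$
The second gives $a\le0$.

Suppose that $y\ne\gamma(\tau)$. Since $|\nabla_yV|\le C|y-\gamma(\tau)|$, the first equation gives $\alpha(a)\ge c\delta$. Hence $a>-1$ and $\alpha'(a)\ge\alpha(a)\ge c\delta$. We estimate $V=|\psi'(a)|/\alpha'(a)$. If $a\ge-1/2$, then $V\le Ch^p$. Otherwise, $V\le CN^ke^{-1/(4h^2)}\le h^p$. In both cases $V=o(\rho^{2k})$, by (4.1).

It follows that $y\in\mathcal N$ and that $\Delta:=\phi(y)-\tau$ is $o(\rho^k)$. Both $y-\gamma(\phi)$ and $\nabla\eta$ are orthogonal to $\gamma'(\phi)$. Using $|\gamma'|\ge c\rho^{1-k}$ and $|\gamma''|\le2\rho^{1-2k}$, we obtain
$$(y-\gamma(\tau))\cdot\gamma'(\phi)=\Delta|\gamma'(\phi)|^2(1+o(1)),\qquad\nabla_yV\cdot\gamma'(\phi)=2\sin\Delta\ \nabla\phi\cdot\gamma'(\phi).$$
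Both expressions have the sign of $\Delta$, so (4.3) forces $\Delta=0$. But then $\nabla_yV$ is a nonnegative multiple of $y-\gamma(\tau)$, which contradicts (4.3).

Thus $y=\gamma(\tau)$. Now $V=0$ gives $a=0$. Since $\eta=1$, Lemma 4.4 determines $(s,\zeta)$.

(3) If a coordinate of $y$ has modulus at least $4$, only the quadratic term contributes to $\nabla_y\Psi$, and $|\gamma|<4$. For $a\ge4$, both $\alpha'V$ and $\psi'$ are nonnegative. For $a\le-4$, we have $\alpha'=0$ and $\psi'<0$. For $s$ and $\zeta$, use Lemma 4.4 and $|X|_\infty\le2$.

(4) Here $\tau=0$ and $e\ge C_0$. Choose $C_0$ larger than the Hessian norm of the sum of the other three terms. Then $\Psi$ is strongly convex in $y$. The gradients of $V(0,\cdot)$, $\eta$ and $\ell$ all vanish at $y=0$. Hence $y\cdot\nabla_y\Psi>0$ for $y\ne0$, and the hypothesis forces $y=0$.

Then $\partial_a\Psi=\psi'(a)$, so $a=0$. Finally, $\ell=0$ and $r=\zeta$. Parts (1) and (2) of Lemma 4.4 give $\zeta=0$ and then $s=0$.

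(5) Each term of $\Psi$ has a positive semidefinite Hessian at its zero. Split $\dot y$ into parts $\dot y^\parallel$ and $\dot y^\perp$, tangent and normal to the curve, and put $\dot\phi=\nabla\phi\cdot\dot y$. Keeping only $\alpha V$, $\psi$ and the well gives
$$v^T\nabla^2\Psi\,v\ge c\Big[(\dot\phi-\tau'\dot t)^2+\rho^{k-2}|\dot y^\perp|^2+\sigma\big(\dot a^2+\dot s^2+|\dot\zeta-N\sin\tau\,X'\dot\phi|^2\big)\Big].$$
After adding $\dot t^2$, the right-hand side also controls $\dot\phi^2$. The claim follows from
$$|\dot y^\parallel|=|\gamma'||\dot\phi|\le2\sigma^{-1/2}|\dot\phi|,\qquad N|X'|\le C\sigma^{-1/2},\qquad\rho^{k-2}\ge\sigma .\qquad∎$$

If $n>3p+9$, we append further coordinates to $z$ and add their squares to $\Psi$. Proposition 4.5 remains valid.

### 4.4. Compatibility with the barrier

Adding $\mu B$ directly would overwhelm the shallow valley. We therefore choose coordinates in which $B$ depends only on $t$ in the region that matters.

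Write $u=(u_1,v)$ and $B(v)=\sum b(v_i)$. Choose $0<c_1<1/2$ with $2c_1\max|\chi_1'|<b'(1/4)$. Let $\beta$ be smooth, with $0\le\beta'\le1$, equal to the identity on $[0,c_1]$ and constant on $[2c_1,\infty)$. We extend $\beta(B(v))$ by its constant value outside the box. Define $t=t(u)$ by
$$b(u_1)=b(t)-\chi_1(t)\,\beta(B(v))\qquad\text{for }u_1,t\in[\tfrac14,\tfrac34],$$
and by $t=u_1$ otherwise. The right-hand side has positive derivative in $t$, so $u\mapsto(t,v)$ is a smooth diffeomorphism. It does not depend on $m$. In the new coordinates,
$$B(u)=b(t)+\widetilde B(t,v),\qquad\widetilde B=B(v)-\chi_1(t)\beta(B(v))\ge0 .$$
Choose $D$ so that $B(v)<c_1$ whenever $|Dv|_\infty\le4$, and define
$$g(u)=\tfrac12\big(t-\tfrac12\big)^2+\Psi(t,Dv).$$
We multiply $g$ by a fixed cutoff that equals $1$ near $\overline\Omega$ and is supported in $(-2,2)^n$. Its $C^{p,1}$ norm on $\mathbb R^n$ is then at most $C$.

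Finally, let $\hat b$ be a smooth even function on $\mathbb R$ with $\hat b''\ge2$ that agrees with $b$ on $[-0.9,0.9]$. Put $\hat B(u)=\sum\hat b(u_i)$.

**Proposition 4.6.** *For all $\mu>0$ and $\mu'\ge0$, the function $g+\mu'\hat B+\mu B$ has exactly one critical point in $\Omega$, and its Hessian there is at least $c\sigma I$. There is a constant $\mu_0>0$ such that, for $\mu+\mu'\le\mu_0$, a fixed coordinate of this point equals $\xi hR/D$. The same coordinate value is taken by the unique minimizer of $g$ on $\overline\Omega$.*

*Proof.* We first show that $u_i\partial_ig\ge0$ when $|u_i|\ge0.8$. For $i=1$, we have $t=u_1$ and $\partial_1g=u_1-1/2$. For $i>1$, we have $B(v)>2c_1$, so $t$ is locally independent of $v$, and Proposition 4.5(3) applies. All critical points therefore lie in $(-0.8,0.8)^n$, where $\hat B=B$. Replacing $\mu$ by $\mu+\mu'$, we may assume $\mu'=0$.

In the coordinates $(t,v)$, with $z=Dv$, the equation in $v$ is
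$$D\nabla_z\Psi+\lambda\nabla B(v)=0,\qquad\lambda=\mu\big(1-\chi_1(t)\beta'(B(v))\big)\ge0 .$$
If $\lambda=0$, Proposition 4.5(2) gives $z=z^*(t)$. If $\lambda>0$, then $z_i\partial_{z_i}\Psi<0$ for each nonzero $z_i$. Part (3) gives $|z|_\infty<4$, so $\beta'=1$ and $\chi_1(t)<1$. Hence $\chi_2(t)=\chi_3(t)=0$, and part (4) gives $z=0=z^*(t)$.

Conversely, $\Psi$ and $\widetilde B$ both vanish at $z^*(t)$. For $\widetilde B$, this holds because $|z^*|_\infty<4$, and $z^*\ne0$ implies $\chi_1=1$. Being nonnegative, both functions have zero gradient and positive semidefinite Hessian there. The remaining equation is
$$t-\tfrac12+\mu b'(t)=0,$$
which has exactly one root. Proposition 4.5(5) gives the Hessian bound, and a fixed change of coordinates alters this bound only by a constant factor at a critical point.

For small $\mu$, the root is close enough to $1/2$ that $\tau=\pi$. Then $\zeta=X(2N)$, whose last coordinate is $\xi hR$. Finally, $g$ is nonnegative, and on $\overline\Omega$ it vanishes only at $t=1/2$, $z=z^*(1/2)$. ∎

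## 5. Application to the shallow water equations

### 5.1. Semi-implicit discretization of a trapezoidal reach

We use the scheme of [4] with $n$ time steps, level nodes $H_1,\dots,H_I$ and discharges $Q_0,\dots,Q_I$, where $I\ge2$. Superscripts denote time steps. The upstream end is closed, so $Q_0=0$. The releases $q_j=Q_I^j$ are the controls.

The reach is horizontal and uniform. It starts at rest with $H=0$, and the nominal values of the linear model are $\overline H=\overline Q=0$. Near $H=0$, the cross section is trapezoidal:
$$A(H)=\overline A+\overline wH+\varsigma H^2,\qquad\overline A,\overline w,\varsigma>0 .$$
The area $A$ and the wetted perimeter $P$ are extended smoothly as in [4], so that $A$, $A'$ and $P$ are positive everywhere. We call such a model a *trapezoidal reach*.

With $A_\theta(H)=\theta A(H)+(1-\theta)\overline wH$, the constraints are
$$\frac{Q_i^j-Q_{i-1}^j}{\Delta x}+\frac{A_\theta(H_i^j)-A_\theta(H_i^{j-1})}{\Delta t}=0\qquad(1\le i\le I), \tag{5.1}$$
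$$\frac{Q_i^j-Q_i^{j-1}}{\Delta t}+\theta\,\mathsf e_i+\mathsf p_i\frac{H_{i+1}^j-H_i^j}{\Delta x}+\mathsf f_iQ_i^j=0\qquad(1\le i<I). \tag{5.2}$$
The coefficients are evaluated at step $j-1$:
$$\mathsf p_i=\mathsf g\big(\theta A_{i+1/2}+(1-\theta)\overline A\big),\qquad
\mathsf f_i=\frac{\mathsf g}{\mathsf C^2}\Big(\theta\frac{P_{i+1/2}\operatorname{sabs}Q_i}{A_{i+1/2}^2}+(1-\theta)\frac{P(0)\operatorname{sabs}0}{\overline A^2}\Big).$$
Here $\mathsf g$ is the gravitational constant, $\mathsf C$ is the Chézy coefficient, and half-integer subscripts denote averages of adjacent nodes. The function $\operatorname{sabs}$ is a positive smoothing of the absolute value. Of the upwind convective term $\mathsf e_i$, we need only that it is smooth and that its value and gradient vanish at rest.

Eliminating the interior discharges at step $j$ leaves a system of the form $A_\theta(H^j)+\mathsf TH^j=\text{known}$. The matrix $\mathsf T$ is a weighted Laplacian, hence positive semidefinite. The system therefore has a positive definite Jacobian and at most one solution. By the implicit function theorem, a solution near rest exists and is smooth in $(q,\theta)$, for small $q$ and for $\theta$ near $[0,1]$. These flows are subcritical.

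### 5.2. Convex objectives with a prescribed reduced form

**Proposition 5.1.** *Fix a trapezoidal reach and $n$. There are control bounds $|q-q^0|_\infty\le r$, a linear functional $W$, a constant $K$, and a smooth strongly convex function $f_0$ on $\mathbb R^{n+1}$ such that, with $u=(q-q^0)/r$,*
$$f_0(q,W(x))=(1-\theta)\,r^2\hat B(u)+e^{-K\theta}/K$$
*at every feasible point $x$, for every $\theta\in[0,1]$.*

*Proof.* Summing (5.1) over all nodes and the first $j$ steps gives
$$\sum_i\big(\overline wH_i^j+\theta\varsigma(H_i^j)^2\big)=-\frac{\Delta t}{\Delta x}\sum_{l\le j}q_l. \tag{5.3}$$
Let $S(q,\theta)=\sum_{i,j}(H_i^j)^2$ and $Y=\theta S$. Summing (5.3) over $j$ shows that $Y(q,\theta)=W(x)$ for a linear functional $W$ that does not depend on $\theta$.

The linearization of (5.1)–(5.2) at rest is independent of $\theta$. Thus $H=\mathsf Lq+O(|q|^2)$ with a constant matrix $\mathsf L$, which is injective by (5.3). Consequently,
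$$Y_\theta=|\mathsf Lq|^2+O(|q|^3),\qquad\nabla_q^2S=2\mathsf L^T\mathsf L+O(|q|).$$
Fix a small $q^0\ne0$ at which $Y_\theta>0$ and $\nabla_q^2S\succ0$ for all $\theta\in[0,1]$. Near $\{q^0\}\times[0,1]$, the map $(q,\theta)\mapsto(q,Y)$ is a diffeomorphism. There we define $f_0$ by
$$f_0(q,Y(q,\theta))=E(q,\theta):=(1-\theta)r^2\hat B(u)+e^{-K\theta}/K,\qquad|u|_\infty\le2 .$$

By the chain rule, $\nabla^2f_0$ is congruent to
$$\nabla^2E-\frac{E_\theta}{Y_\theta}\nabla^2Y=\begin{pmatrix}(1-\theta)\nabla^2\hat B(u)&0\\0&Ke^{-K\theta}\end{pmatrix}+e^{-K\theta}\,\frac{\nabla^2Y}{Y_\theta}(q^0,\theta)+O(r).$$
For $\theta\in[0,1]$, the main part, multiplied by $e^{K\theta}$, is at least
$$\operatorname{diag}\big(2(1-\theta)I,\,K\big)+\nabla^2Y/Y_\theta .$$
The upper left block of this matrix is $2(1-\theta)I+\theta\nabla_q^2S/Y_\theta$, which is positive definite. The constant $K$ occurs only in the last diagonal entry. By taking a Schur complement, we see that the matrix is uniformly positive definite for large $K$.

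Fix such a $K$. The main part remains uniformly positive definite on a slightly larger interval of $\theta$, independent of $r$. For small $r$, the function $f_0$ is therefore defined, with positive definite Hessian, near the compact convex set
$$\mathcal K=\{|u|_\infty\le1\}\times\big[0,\ \max_{|u|_\infty\le1}Y(q,1)\big].$$
This set contains $(q,W(x))$ for all feasible points.

It remains to extend $f_0$. Take a cutoff $\chi_0$ that equals $1$ near $\mathcal K$ and is compactly supported where the Hessian is positive definite. Choose finitely many closed balls that contain $\mathcal K$ and whose intersection lies in the interior of $\{\chi_0=1\}$. Call their centers $o_i$ and their radii $r_i$. Let $\vartheta\ge0$ be smooth and convex, and vanish exactly on $(-\infty,0]$. The function
$$\Sigma=\sum_i\vartheta\big(|\cdot-o_i|^2-r_i^2\big)$$
is convex and vanishes on $\mathcal K$. Its Hessian is uniformly positive definite outside the interior of $\{\chi_0=1\}$. For large $C$, the function $\chi_0f_0+C\Sigma$ is the required extension. ∎

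For any $g$ with bounded Hessian, the objective
$$f(x)=\Lambda r^{-2}f_0(q,W(x))+g(u) \tag{5.4}$$
is convex once $\Lambda$ is large enough in terms of that bound. Its reduced objective is
$$J(u,\theta)=g(u)+\Lambda(1-\theta)\hat B(u)+\Lambda r^{-2}e^{-K\theta}/K. \tag{5.5}$$
The resulting problem satisfies the assumptions BND, ICO, HBC, QBC and OBJ of [4]. Indeed, only the controls are bounded, the initial state is fixed, there is one free flow boundary and no level boundary, and the objective is $C^2$ and convex.

*Remark 2.* If $g$ has two nondegenerate local minima in $\Omega$, then so does $F_\mu(\cdot,1)$ for small $\mu$. Thus these five assumptions do not imply uniqueness, contrary to the final theorem of [4]. Compare the general non-uniqueness result of [11]. The proof in [4] argues that the Lagrangian Hessian annihilates no tangent vector, which does not make its restriction to the tangent space nondegenerate. We do not use that theorem, and we verify STB directly.

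### 5.3. The lower bound

**Theorem 5.2.** *Fix $p\ge2$, a horizon $n\ge3p+9$, and a trapezoidal reach. There are control bounds and positive constants $L,c,\mu_0,\epsilon_0,\kappa_0$ such that, for every $\kappa\ge\kappa_0$, there is a finite family of convex objectives with the following properties.*

1. *Every reduced objective lies in $\mathcal C(n,p,L,\kappa)$. In particular, every barrier problem has a unique, nonsingular solution for all $\mu>0$ and $\theta\in[0,1]$.*
2. *Let $0<\mu\le\mu_0$. Suppose that a randomized algorithm returns, for each objective in the family, a point within $\epsilon_0$ of $u_\mu(1)$ with probability at least $2/3$. Then in the worst case it makes at least*
$$c\,\kappa^{\frac12+\frac1{p-1}}$$
*queries to $f$. The same bound holds for locating the optimal control at $\theta=1$ without a barrier.*

*Proof.* Use (5.4) with the functions $g$ of Subsection 4.4, one for each path $w$. Their $C^{p,1}$ norms are bounded independently of $m$ and $w$. Hence one value of $\Lambda$ makes all the objectives convex, and (5.5) gives SMO with one value of $L$. The constraints are linear at $\theta=0$, which gives ZCV. Proposition 4.6, with $\mu'=\Lambda(1-\theta)$, gives STB with the bound $C/\sigma$. Take the largest $m$ for which $C/\sigma\le\kappa$. Then (1) holds, and $N\ge c\kappa^{1/2+1/(p-1)}$.

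Next, we simulate a query to $f$ by membership queries. The objective depends on $w$ only through the two occurrences of $\omega$ in $G$, and only when $y\in\mathcal N$. The values of $y$, $s$, $\zeta$ and $\ell$ are known functions of the query point. For each $\ell'\in\{\ell,\nu(s)\ell\}$, ask all membership queries $(j,z)$ with
$$|j-\ell'|\le2,\qquad|z-\zeta/h|_\infty\le4 .$$
Consecutive points $w_j$ differ by at most $1$ in each coordinate. So if $|\zeta-X(\ell')|\le h$, these queries reveal all the corresponding $w_j$, and hence $X$ near $\ell'$. If they do not reveal them all, then $|\zeta-X(\ell')|>h$, and the corresponding occurrence of $\omega$ is identically $1$ nearby. A bounded number of membership queries therefore determines the germ of $f$.

Put $\epsilon_0=1/(2D)$. By Proposition 4.6, a fixed coordinate of the optimal control equals $\xi hR/D$, both for $\mu\le\mu_0$ and without a barrier. Since $hR\ge1$, any point within $\epsilon_0$ of the optimal control reveals $\xi$. Lemma 4.3 now gives (2). ∎

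Combining Theorems 3.6 and 5.2 gives the complexity of the whole class.

**Corollary 5.3.** *Fix $p\ge2$, $n\ge3p+9$, a sufficiently large $L$, and sufficiently small $\mu,\epsilon>0$. Consider the problem of locating $u_\mu(1)$ within $\epsilon$ on $\mathcal C(n,p,L,\kappa)$. As $\kappa\to\infty$, its deterministic and randomized query complexities are $\Theta(\kappa^{3/2})$ if $p=2$. For $p\ge3$, both lie between $c\kappa^{\frac12+\frac1{p-1}}$ and $C\kappa^{\frac12+\frac1{p-1}}\log^C\kappa$.*

## 6. Conclusions

Under the assumptions of Corollary 5.3, the cost of a zero-convex, path-stable problem is the product of two factors, up to logarithms. The solution path has length at most of order $\sqrt\kappa$, and each unit of length takes about $\kappa^{1/(p-1)}$ evaluations to resolve. Continuation with step halving achieves this cost. No algorithm improves the exponent, even for the shallow water homotopy on a single reach with a fixed horizon.

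These results count evaluations and measure the error in the control rather than in the objective value. The hard objectives are specially constructed and couple the time steps, so the lower bound does not cover the quadratic level-tracking objective in the numerical example of [4]. We also leave open the complexity for $n<3p+9$, and whether the logarithmic factors for $p\ge3$ are necessary.

## References

1. S. Aaronson, *Lower bounds for local search by quantum arguments*, SIAM J. Comput. 35 (2006).
2. D. Aldous, *Minimization algorithms and random walk on the d-cube*, Ann. Probab. 11 (1983).
3. P. Assouad, *Plongements lipschitziens dans $\mathbb R^n$*, Bull. Soc. Math. France 111 (1983).
4. J. H. Baayen, T. Piovesan and J. VanderWees, *Continuation method for PDE-constrained global optimization: Analysis and application to the shallow water equations*, arXiv:1801.06507.
5. J. Baayen and J. Mareček, *Mixed-integer path-stable optimisation, with applications in model-predictive control of water systems*, arXiv:2001.08121.
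6. J. H. Baayen and K. Postek, *Global optimality in model predictive control via hidden invariant convexity*, arXiv:2007.07062.
7. S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.
8. C. Beltrán and M. Shub, *The complexity and geometry of numerically solving polynomial systems*, arXiv:1211.1528.
9. S. Bubeck and D. Mikulincer, *How to trap a gradient flow*, COLT, 2020.
10. Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program. 184 (2020).
11. C. Christof and D. Hafemeyer, *On the nonuniqueness and instability of solutions of tracking-type optimal control problems*, arXiv:2007.08250.
12. C. Gupta, S. Balakrishnan and A. Ramdas, *Path length bounds for gradient descent and flow*, arXiv:1908.01089.
13. A. Hollender and M. Zampetakis, *The computational complexity of finding stationary points in non-convex optimization*, arXiv:2310.09157.
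14. S. Liang, R. Sun, J. D. Lee and R. Srikant, *Adding one neuron can eliminate all bad local minima*, NeurIPS, 2018.
15. H. Liu and P. Grigas, *New methods for parametric optimization via differential equations*, arXiv:2306.08812.
16. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
17. M. Shub, *Complexity of Bezout's theorem VI: Geodesics in the condition (number) metric*, Found. Comput. Math. 9 (2009).
18. E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.
19. S. A. Vavasis, *Black-box complexity of local minimization*, SIAM J. Optim. 3 (1993).
20. H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J. 1 (1935).
21. Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer, 2004.
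22. S. Zhang, *(Almost) tight bounds for randomized and quantum local search on hypercubes and grids*, arXiv:quant-ph/0504085.
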